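# SECOND ORDER AND MIXED SWEEPING PROCESSES WITH ARBITRARY CLOSED SETS: EXISTENCE UNDER NOISE AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the second order sweeping process in $\mathbb R^d$ with Clarke normal at the velocity. The moving set is closed and Lipschitz in time and position, and it has no other regularity. We prove that the Cauchy problem almost surely has a global solution when the position entering the moving set is shifted by a suitable Gaussian path. This path has arbitrarily small amplitude and can be taken of class $C^{1,\alpha}$ for any $\alpha<1$. The range of exponents is optimal: for $d=1$, we construct a moving set for which no global solution exists, for an open set of initial data and every shift in a ball of $C^{1,1}$ centered at zero. The existence result follows from a theorem on a mixed system, which couples a swept variable in a separable Hilbert space, under a compactness assumption, with a finite dimensional variable.

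*Mathematics Subject Classification.* Primary 34A60; Secondary 49J52, 34F05.

*Key words and phrases.* State-dependent sweeping process, second order sweeping process, Clarke normal cone, subsmooth set, regularization by noise.

## 1. Introduction

We study the solvability on $I=[0,T]$ of the second order differential inclusion

$$(\mathcal Q_p)\ \begin{cases}-\ddot u(t)\in N^C\big(C(t,u(t)+p(t));\dot u(t)\big)+F\big(t,\dot u(t),u(t)\big)&\lambda\text{-a.e. }t\in I,\\ \dot u(t)\in C(t,u(t)+p(t))\quad\text{for all }t\in I,\\ u(0)=u_0,\ \dot u(0)=v_0.\end{cases}$$

Here $N^C$ is the Clarke normal cone and $C$ is a Lipschitz multimapping whose values are arbitrary nonempty closed subsets of $\mathbb R^d$. The given path $p$ may be thought of as an error in the measurement of the position. For $p=0$ one recovers the state-dependent second order sweeping process, which goes back to C. Castaing [6].

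The first order sweeping process is due to J.J. Moreau [22], who worked with convex sets. When a Lipschitz moving set in $\mathbb R^d$ depends on time alone, closedness suffices for existence (see H. Benabdellah [4], G. Colombo and V.V. Goncharov [11], and L. Thibault [26]).

The state-dependent theory has not reached this generality. It covers convex sets [6, 19], uniformly prox-regular sets [7, 9] and equi-uniformly subsmooth families [1, 2, 14, 15, 16]. In [16, 24], the larger class of positively $\alpha$-far sets is treated only when the sets do not depend on the state. Uniform regularity serves to make the normal cone upper semicontinuous with respect to the state, so that one can pass to the limit in an approximation scheme.

Our starting point is the work of M. Aissous, F. Nacry and V.A.T. Nguyen [1]. Following [23] (see also [15]), they treat both orders through a mixed system in two variables $(x,y)$. Their moving set has Lipschitz constant less than one in the swept variable $x$, and an arbitrary constant in $y$. We show that the two variables also differ in the regularity that they require from the sets. For this purpose we add a forcing term $\xi$ to the inclusion for $y$:

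$$(\mathcal{SP}_\xi)\ \begin{cases}-\dot x(t)\in N^C\big(C(t,y(t));x(t)\big)+G\big(t,x(t),y(t)\big)&\lambda\text{-a.e. }t\in I,\\ -\dot y(t)\in N\big(Q;y(t)\big)+f\big(t,x(t),y(t)\big)-\xi(t)&\lambda\text{-a.e. }t\in I,\\ (x(t),y(t))\in C(t,y(t))\times Q\quad\text{for all }t\in I,\\ (x(0),y(0))=(x_0,y_0).\end{cases}$$

The variable $x$ lies in a separable Hilbert space, and $Q\subset\mathbb R^m$ is closed and convex. Our results are the following.

- **Under noise, closedness suffices.** Let $C$ be Lipschitz and closed valued. Assume a compactness condition, automatic in finite dimension, and standard conditions on $f$ and $G$. If $Q=\mathbb R^m$, then $(\mathcal{SP}_\xi)$ is solvable for almost every path $\xi$ of a Gaussian process whose Hölder exponent can be arbitrarily close to one. If $f$ is Lipschitz in all variables and $\xi$ is Brownian, any $Q$ is allowed (Theorem 3.2). Consequently, for each $\alpha<1$, problem $(\mathcal Q_p)$ is almost surely solvable for a random $p$ of class $C^{1,\alpha}$ whose law does not depend on the data (Theorem 4.1).
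- **The noise cannot be omitted or taken of class $C^{1,1}$.** For $d=1$ and $F\equiv\{0\}$, there is a bounded Lipschitz $C$ with uniformly subsmooth values such that $(\mathcal Q_p)$ has no solution on $I$. This holds for an open set of initial data and all $p$ small in $C^{1,1}$ (Theorem 5.1).
- **Nearly flat sets do not suffice without noise.** In the plane, Castaing's autonomous problem can fail to have even a local solution when all the sets are epigraphs of analytic functions with arbitrarily small slope (Proposition 5.2).

In the existence proof, measurability replaces upper semicontinuity. By Lusin's theorem, the normal cones are well behaved outside a set of parameters $(t,y)$ of small measure, and the noise keeps the approximate solutions out of that set most of the time. This use of estimates on laws comes from N.V. Krylov's treatment of stochastic equations with measurable coefficients [18]; see also [8] for regularization by irregular paths. We obtain the estimate by the coefficient-freezing method of N. Fournier and J. Printems [13] and of A. Debussche and M. Romito [12]. The counterexample in Theorem 5.1 makes the moving set imitate a second order sliding mode controller, in the sense of A. Levant [20].

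Section 2 collects the tools we need, and Section 3 proves the existence theorem for $(\mathcal{SP}_\xi)$. The second order problem is reduced to it in Section 4. Section 5 contains the counterexamples.

## 2. Notation and preliminaries

We write $\mathcal H$ for a separable real Hilbert space, $\mathbb B$ for the closed unit ball of the space at hand, and $\lambda$ for the Lebesgue measure on $I$. The distance from $x$ to a set $S$ is $d_S(x)=d(x,S)$, and $\operatorname{Proj}_S(x)$ is the set of nearest points. Lipschitz continuity of a multimapping refers to the Hausdorff-Pompeiu distance, denoted by haus. A multimapping $G$ with values in $\mathcal H$ is *scalarly upper semicontinuous* if $\sup_{z\in G(\cdot)}\langle w,z\rangle$ is upper semicontinuous for each $w\in\mathcal H$.

A solution of $(\mathcal{SP}_\xi)$ is an absolutely continuous pair $(x,y)$ which satisfies the system with an integrable selection of $G(\cdot,x(\cdot),y(\cdot))$. Solutions of $(\mathcal Q_p)$ are defined likewise, with $u$ of class $C^1$ and $\dot u$ absolutely continuous.

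### 2.1. Normal cones and distance functions

Let $S\subset\mathcal H$ be closed and let $x\in S$. Following [10], set

$$d_S^o(x;w):=\limsup_{x'\to x,\ s\downarrow0}\frac{d_S(x'+sw)-d_S(x')}{s},\qquad \partial_Cd_S(x):=\{\nu:\langle\nu,\cdot\rangle\le d^o_S(x;\cdot)\}.$$

The cone $N^C(S;x)$ is the closure of $\mathbb R_+\partial_Cd_S(x)$. For convex $S$ it is the usual normal cone $N(S;x)$.

Suppose that $x\in\operatorname{Proj}_S(z)$ and that $\nu$ is a nonnegative multiple of $z-x$ with $\|\nu\|\le M$. Since $d_S(x+sw)$ is nonnegative and at least $\|z-x\|-\|z-x-sw\|$, we have

$$\langle\nu,w\rangle\le M\liminf_{s\downarrow0}s^{-1}d_S(x+sw)\quad\text{for all }w\in\mathcal H.\tag{2.1}$$

The set $S$ is *uniformly subsmooth* [3] if for each $\theta>0$ there is $\delta>0$ such that

$$\langle\nu,x'-x\rangle\le\theta\|x'-x\|\tag{2.2}$$

whenever $x,x'\in S$, $\|x'-x\|<\delta$ and $\nu\in N^C(S;x)\cap\mathbb B$. A family of sets is *equi-uniformly subsmooth* if, for each $\theta$, one $\delta$ serves for all its members.

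We also use the following classical facts [5]. Let $Q\subset\mathbb R^m$ be closed and convex, let $y_0\in Q$, and let $e\in L^\infty(I,\mathbb R^m)$. The problem $\dot y\in e-N(Q;y)$, $y(0)=y_0$, has a unique Lipschitz solution $y=\mathcal Y[e]$, and

$$\|\dot y(t)\|\le\|e(t)\|\ \ \lambda\text{-a.e.},\qquad\|\mathcal Y[e]-\mathcal Y[e']\|_\infty\le\|e-e'\|_{L^1}.\tag{2.3}$$

### 2.2. The noise

Let $W$ be a standard Brownian motion in $\mathbb R^m$, with completed natural filtration $(\mathcal F_t)$. For $\gamma\in[1/2,1[$, the Riemann-Liouville process [21] is

$$W^\gamma(t):=\int_0^t(t-s)^{\gamma-1/2}\,dW(s).$$

In particular $W^{1/2}=W$. Its paths are almost surely $\alpha$-Hölder for every $\alpha<\gamma$, and $\|W^\gamma\|_\infty$ has Gaussian tails by Fernique's theorem. The stochastic Fubini theorem gives

$$\int_0^tW^\gamma(s)\,ds=\frac1{\gamma+1/2}\int_0^t(t-s)^{\gamma+1/2}\,dW(s).\tag{2.4}$$

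## 3. Mixed state-dependent sweeping process with arbitrary closed sets

We first prove the version of the argument of [12, 13] that we need. Let $\mu_*$ be the probability measure on $\mathbb R^m$ with density proportional to $(1+\|y\|)^{-m-1}$.

**Lemma 3.1.** *Let $\gamma\in[1/2,1[$, $t\in\,]0,T]$ and $a,b>0$. Let $Y$ be a random vector of $\mathbb R^m$ with $\mathbb E\|Y\|\le b$. Assume that for each $\delta\in\,]0,t]$ there are a random vector $A_\delta$ and a standard Gaussian vector $N_\delta$, independent of $A_\delta$, such that*

$$\mathbb E\|Y-A_\delta-a\delta^{1+\gamma}N_\delta\|\le b\delta^2.$$

*Then $\mathbb P(Y\in A)\le c\,t^{-1}\mu_*(A)^\kappa$ for every Borel set $A$, where $c,\kappa>0$ depend only on $m,\gamma,T,a,b$.*

*Proof.* Let $P$ be the law of $Y$, and let $q_\delta$ be the density of $A_\delta+a\delta^{1+\gamma}N_\delta$. Let $\Gamma_r$ be the centered Gaussian density with covariance $r^2\mathrm{Id}$. From $\|\Gamma_r(\cdot-z)-\Gamma_r\|_{L^1}\le\|z\|/r$ we obtain

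$$\|\Gamma_r*P-\Gamma_r*q_\delta\|_{L^1}\le\frac{b\delta^2}{r},\qquad\|\Gamma_r*q_\delta-q_\delta\|_{L^1}\le\frac{\sqrt m\,r}{a\delta^{1+\gamma}}.$$

Put $\vartheta:=(1-\gamma)/(3+\gamma)$ and $r_t:=t^{(3+\gamma)/2}$. For $r\le r_t$, apply these bounds to $r$ and to $r/2$, with the same $\delta=r^{2/(3+\gamma)}$. This yields

$$\|\Gamma_r*P-\Gamma_{r/2}*P\|_{L^1}\le cr^\vartheta.$$

Hence $(\Gamma_{2^{-i}r}*P)_i$ is a Cauchy sequence in $L^1$. It converges weakly to $P$, so $|P(A)-\int_A\Gamma_r*P|\le cr^\vartheta$ for every Borel set $A$. For $r>r_t$ the same difference is at most $1\le(r/r_t)^\vartheta$. In both cases it is at most $ct^{-1}r^\vartheta$.

For $r\le1$, apply this bound to $A\cap r^{-1}\mathbb B$ and use $\Gamma_r\le r^{-m}$. Markov's inequality handles the rest of $A$, and we get

$$P(A)\le br+ct^{-1}r^\vartheta+cr^{-2m-1}\mu_*(A).$$

Take $r=\mu_*(A)^{1/(2m+2)}$, or let $r\downarrow0$ if $\mu_*(A)=0$. □

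**Theorem 3.2.** *Let $C:I\times\mathbb R^m\rightrightarrows\mathcal H$, $G:I\times\mathcal H\times\mathbb R^m\rightrightarrows\mathcal H$ and $f:I\times\mathcal H\times\mathbb R^m\to\mathbb R^m$. Let $Q\subset\mathbb R^m$ be closed and convex, and let $y_0\in Q$ and $x_0\in C(0,y_0)$. Assume that:*

(i) *$C$ has nonempty closed values, and there are $K,L\ge0$ such that*
$$\operatorname{haus}\big(C(t,y),C(t',y')\big)\le K|t-t'|+L\|y-y'\|\quad\text{for all }t,t',y,y';$$

(ii) *$C(I\times r\mathbb B)\cap r\mathbb B$ is relatively compact for every $r>0$;*

(iii) *$f$ is Borel, $f(\cdot,0,0)$ is bounded, and $f(t,\cdot,\cdot)$ is Lipschitz uniformly in $t$;*

(iv) *$G$ has nonempty closed convex values, each $G(t,\cdot,\cdot)$ is scalarly upper semicontinuous, and $G$ has a Borel selection $g$ with $\|g(t,x,y)\|\le\beta(1+\|x\|+\|y\|)$ for some $\beta\ge0$.*

*Let $\varepsilon>0$ and $\gamma\in[1/2,1[$, and assume that one of the following holds:*

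(a) *$Q=\mathbb R^m$;*

(b) *$\gamma=1/2$ and $f$ is Lipschitz with respect to $(t,x,y)$.*

*Then, for almost every path $\xi$ of $\varepsilon W^\gamma$, problem $(\mathcal{SP}_\xi)$ has a Lipschitz solution on $I$.*

*Proof.* Write $\xi=\varepsilon W^\gamma$. The letters $c$ and $\kappa$ denote positive deterministic constants. They may depend on the data, on $\varepsilon$ and on $\gamma$, but never on the subdivision of $I$.

**Step 1. Construction of approximate solutions.**

By (i) and (ii), the multimapping $(t,y,z)\mapsto\operatorname{Proj}_{C(t,y)}(z)$ is upper semicontinuous with nonempty compact values. The Kuratowski-Ryll-Nardzewski theorem provides a Borel selection $\Pi(t,y,z)$.

Let $0=t_0<\dots<t_N=T$ be a subdivision whose steps $\Delta_k:=t_{k+1}-t_k$ are at most $h$. We define $\Phi=(x,y)$ by induction, starting from $\Phi=(x_0,y_0)$ on $[-h,0]$. Suppose that $\Phi$ is known up to $t_k$, and put $x_k:=x(t_k)$. Extend $y$ to $[t_k,t_{k+1}]$ by solving

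$$\dot y(t)\in\xi(t)-f(t,\Phi(t-h))-N(Q;y(t)).\tag{3.1}$$

Then set

$$\sigma_k:=\int_{t_k}^{t_{k+1}}g(s,x_k,y(t_k))\,ds,\qquad x_{k+1}:=\Pi\big(t_{k+1},y(t_{k+1}),x_k-\sigma_k\big),$$

and let $x$ be affine on $[t_k,t_{k+1}]$. For $t\in[t_k,t_{k+1}[$, define

$$z(t):=g(t,x_k,y(t_k)),\qquad\nu(t):=\frac{x_k-\sigma_k-x_{k+1}}{\Delta_k},\qquad\theta(t):=t_{k+1}.$$

By induction, $y(t)$ is $\mathcal F_t$-measurable and $x_k$ is $\mathcal F_{t_k}$-measurable. Since the steps are at most $h$, the process $t\mapsto\Phi(t-h)$ is adapted.

Put $\rho_k:=1+\|\xi\|_\infty+\max_{[0,t_k]}\|\Phi\|$. By (2.3) and (iii), $\|\dot y\|\le c\rho_k$ on $[t_k,t_{k+1}]$. As $x_k\in C(t_k,y(t_k))$, assumptions (i) and (iv) give

$$\|x_k-\sigma_k-x_{k+1}\|\le\|\sigma_k\|+K\Delta_k+L\|y(t_{k+1})-y(t_k)\|\le c\rho_k\Delta_k.$$

Thus $\rho_{k+1}\le(1+c\Delta_k)\rho_k$. It follows that, with $M:=c(1+\|\xi\|_\infty)$,

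$$\|\Phi\|_\infty,\ \|\dot\Phi\|_\infty,\ \|z\|_\infty,\ \|\nu\|_\infty\le M.\tag{3.2}$$

At the nodes we have $x(t_k)=x_0-\int_0^{t_k}(\nu+z)\,ds$. Therefore

$$\Big\|x(t)-x_0+\int_0^t(\nu+z)\,ds\Big\|\le3Mh\quad\text{for all }t\in I.\tag{3.3}$$

**Step 2. An estimate on the law of $y(t)$.**

We claim that there is a measurable family $(\mu_t)_{t\in I}$ of probability measures on $\mathbb R^m$, independent of the subdivision, such that

$$\mathbb P(y(t)\in A)\le c\,t^{-1}\mu_t(A)^\kappa\quad\text{for all }t\in\,]0,T]\text{ and all Borel sets }A.\tag{3.4}$$

*Case* (a). Let $0<\delta\le t$ and $\varepsilon':=\varepsilon/(\gamma+1/2)$. The vector

$$A_\delta:=y_0-\int_0^tf\big(s,\Phi(\min\{s,t-\delta\}-h)\big)ds+\varepsilon'\int_0^{t-\delta}(t-s)^{\gamma+1/2}dW(s)$$

is $\mathcal F_{t-\delta}$-measurable. Moreover,

$$\varepsilon'\int_{t-\delta}^t(t-s)^{\gamma+1/2}dW(s)=a\delta^{1+\gamma}N_\delta,\qquad a:=\frac{\varepsilon'}{\sqrt{2\gamma+2}},$$

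where $N_\delta$ is standard Gaussian and independent of $\mathcal F_{t-\delta}$. By (2.4), (3.1), (iii) and (3.2),

$$\|y(t)-A_\delta-a\delta^{1+\gamma}N_\delta\|\le cM\delta^2.$$

Since $\mathbb EM<\infty$, Lemma 3.1 gives (3.4) with $\mu_t:=\mu_*$.

*Case* (b). Put $f_0:=f(0,x_0,y_0)$, and let $\mu_t$ be the law of $\mathcal Y[\varepsilon W-f_0](t)$. The process $\varepsilon^{-1}(f(t,\Phi(t-h))-f_0)$ is adapted, $cM$-Lipschitz and zero at $t=0$. Let $b$ be a progressively measurable version of its derivative. For $R\ge0$, set

$$b_R:=b\mathbf 1_{\{\|b\|\le R\}},\qquad\widetilde W:=W-\int_0^\cdot b_R\,ds,\qquad D:=\exp\Big(\int_0^Tb_R\,dW-\frac12\int_0^T\|b_R\|^2ds\Big).$$

By Girsanov's theorem [17, Section 3.5], $\widetilde W$ is a Brownian motion under $D\cdot\mathbb P$. We also have $\mathbb E(D^{-1})\le e^{R^2T}$. On the event $\{cM\le R\}$, inclusion (3.1) says that $y=\mathcal Y[\varepsilon\widetilde W-f_0]$. The Gaussian tail of $M$ and the Cauchy-Schwarz inequality then give

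$$\mathbb P(y(t)\in A)\le ce^{-R^2/c}+e^{R^2T/2}\mu_t(A)^{1/2}.$$

Choose $R$ with $e^{R^2T}=\mu_t(A)^{-1/2}$, or let $R\to\infty$ if $\mu_t(A)=0$. This proves (3.4).

**Step 3. Choice of the subdivisions.**

Fix a countable dense set $\mathcal D\subset\mathcal H$. For $a,w\in\mathcal D$ and rational $r>0$, define

$$\psi_{a,w,r}(t,y):=\sup\Big\{\frac{d(x+sw,C(t,y))-d(x,C(t,y))}{s}:\ \|x-a\|<r,\ 0<s<r\Big\}.$$

Each of these countably many functions is bounded. Each is also lower semicontinuous, as a supremum of continuous functions.

Apply Lusin's theorem to the finite measure $\mu:=dt\,\mu_t(dy)$ on $I\times\mathbb R^m$. We obtain an increasing sequence of compact sets $E_j$, whose complements have $\mu$-measure tending to zero, such that the restriction of every $\psi_{a,w,r}$ to every $E_j$ is continuous. The functions

$$\varphi_j(t):=\min\big\{1,\ c\,t^{-1}\mu_t(\{y:(t,y)\notin E_j\})^\kappa\big\},$$

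with $c,\kappa$ as in (3.4), tend to zero $\lambda$-a.e. After passing to a subsequence we may assume that $\int_I\varphi_j\le4^{-j}$. Then $\varphi:=\sum_{j\ge1}2^j\varphi_j$ satisfies $\int_I\varphi\le1$.

For $n\ge1$ put $h_n:=T/n$. Since

$$\int_0^1h_n\sum_{k=1}^n\varphi\big((k-s)h_n\big)\,ds=\int_I\varphi\le1,$$

there is $s_n\in\,]0,1[$ such that the points $t_k^n:=(k-s_n)h_n$, $1\le k\le n$, satisfy $h_n\sum_{k=1}^n\varphi(t^n_k)\le1$. Add the points $t_0^n:=0$ and $t_{n+1}^n:=T$. From now on, $\Phi_n=(x_n,y_n)$, $z_n$, $\nu_n$ and $\theta_n$ denote the mappings of Step 1 for this subdivision, with $h=h_n$.

By (3.4), the random variable

$$Z_n:=h_n\sum_{k=1}^n\sum_{j\ge1}2^j\,\mathbf 1_{\{(t_k^n,\,y_n(t^n_k))\notin E_j\}}$$

has expectation at most one. Fatou's lemma shows that $\liminf_nZ_n<\infty$ almost surely. We fix a sample point with this property and with $\xi$ continuous. The rest of the proof is deterministic.

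**Step 4. Convergence along a subsequence.**

Pass to a subsequence along which $Z_n\le Z$ for some real $Z$. By (3.2) and (ii), the points $x_n(\theta_n(t))$ lie in a fixed compact set, and they are within $Mh_n$ of $x_n(t)$. By the Arzelà-Ascoli theorem and a further extraction, $\Phi_n$ converges uniformly to a Lipschitz mapping $(x,y)$, while $z_n\rightharpoonup z$ and $\nu_n\rightharpoonup\nu$ weakly in $L^2(I,\mathcal H)$.

Put $\pi_n(t):=(\theta_n(t),y_n(\theta_n(t)))$ and $\pi(t):=(t,y(t))$. Then $\pi_n(t)\to\pi(t)$ for $t<T$, and

$$\lambda\{t:\pi_n(t)\notin E_j\}\le2^{-j}Z+h_n.$$

Let $\psi$ be one of the functions $\psi_{a,w,r}$. If $\pi_n(t)\in E_j$ for infinitely many $n$, then $\pi(t)\in E_j$. Continuity of $\psi$ on $E_j$ therefore gives

$$\mathbf 1_{E_j}(\pi_n(t))\,|\psi(\pi_n(t))-\psi(\pi(t))|\to0\quad\text{for all }t<T.$$

By dominated convergence, $\limsup_n\|\psi\circ\pi_n-\psi\circ\pi\|_{L^1}\le2^{1-j}Z\|\psi\|_\infty$. Since $j$ is arbitrary,

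$$\psi\circ\pi_n\to\psi\circ\pi\quad\text{in }L^1(I).\tag{3.5}$$

**Step 5. The pair $(x,y)$ solves $(\mathcal{SP}_\xi)$.**

The initial condition is clear. The inclusion $x_n(\theta_n(t))\in C(\pi_n(t))$ and (i) give $x(t)\in C(t,y(t))$ on $I$. By (2.3), (3.1) and (iii), we have $y=\mathcal Y[\xi-f(\cdot,x,y)]$, which is the second inclusion. By (3.3), $-\dot x=\nu+z$ almost everywhere.

Mazur's lemma shows that, for almost every $t$ and all $w\in\mathcal H$,

$$\langle w,z(t)\rangle\le\limsup_n\langle w,z_n(t)\rangle.$$

By (iv), the right-hand side is at most the support function of $G(t,x(t),y(t))$ at $w$. Hence $z(t)\in G(t,x(t),y(t))$ almost everywhere.

It remains to identify $\nu$. Fix $a,w,r$ as in Step 3, and let $O:=\{t<T:\|x(t)-a\|<r\}$. For $t\in O$ and $n$ large, $\|x_n(\theta_n(t))-a\|<r$. Then (2.1) gives

$$\langle\nu_n(t),w\rangle\le M\psi_{a,w,r}(\pi_n(t)).$$

Integrate over an arbitrary measurable subset of $O$, and use Fatou's lemma, the weak convergence of $\nu_n$ and (3.5). We obtain

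$$\langle\nu(t),w\rangle\le M\psi_{a,w,r}(t,y(t))\quad\lambda\text{-a.e. }t\in O.$$

Outside one negligible set, this holds for all triples $(a,w,r)$ with $\|x(t)-a\|<r$. Letting $a\to x(t)$ and $r\downarrow0$ among these triples, we get

$$\langle\nu(t),w\rangle\le M\,d^o_{C(t,y(t))}(x(t);w)$$

for all $w\in\mathcal D$, and hence for all $w\in\mathcal H$ by continuity. Thus

$$\nu(t)\in M\partial_Cd_{C(t,y(t))}(x(t))\subset N^C\big(C(t,y(t));x(t)\big)\quad\lambda\text{-a.e. }t\in I,$$

which gives the first inclusion. □

**Remark 3.3.** The exceptional set of paths may depend on the data, including $(x_0,y_0)$. The theorem asserts neither uniqueness nor adaptedness of the solution. When $C$ and $G$ do not depend on $y$, the noise does not enter the first inclusion, and one recovers existence for a Lipschitz moving closed set in $\mathbb R^d$ (see [4, 26]).

## 4. Second order state-dependent sweeping process with arbitrary closed sets

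We now treat the velocity and the position as two first order unknowns, as in [25, 27, 23, 1].

**Theorem 4.1.** *Let $C:I\times\mathbb R^d\rightrightarrows\mathbb R^d$ be Lipschitz with nonempty closed values, and let $F:I\times\mathbb R^d\times\mathbb R^d\rightrightarrows\mathbb R^d$ satisfy assumption* (iv) *of Theorem 3.2. Let $u_0\in\mathbb R^d$, $v_0\in C(0,u_0)$, $\varepsilon>0$ and $\gamma\in[1/2,1[$, and set*

$$p(t):=\varepsilon\int_0^tW^\gamma(s)\,ds.$$

*Then, almost surely, $p$ is of class $C^{1,\alpha}$ for all $\alpha<\gamma$, and $(\mathcal Q_p)$ has a solution on $I$ with Lipschitz velocity.*

*Proof.* The regularity of $p$ follows from Section 2.2. Apply case (a) of Theorem 3.2 with $\mathcal H=\mathbb R^{2d}$, $m=d$, $x=(v,u)$ and the moving set $C(t,y)\times\mathbb R^d$. Take

$$G(t,x,y):=F(t,v,u)\times\{-v\},\qquad f(t,x,y):=-v,\qquad x_0:=(v_0,u_0),\qquad y_0:=u_0.$$

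Assumptions (i)-(iv) hold, and the Clarke normal cone to the product is $N^C(C(t,y);v)\times\{0\}$. The resulting solution therefore satisfies $\dot u=v$ and $\dot y=v+\dot p$. Hence $y=u+p$, and the inclusion for $v$ is the one in $(\mathcal Q_p)$. □

## 5. State-dependent sweeping processes without solution

The condition $\gamma<1$ entered through Lemma 3.1. Over a time $\delta$, the noise moves the position by about $\delta^{1+\gamma}$, whereas the moving set can alter it only by $O(\delta^2)$. For shifts of class $C^{1,1}$ this advantage disappears, and so can the solutions.

**Theorem 5.1.** *Let $I=[0,15]$. There is a Lipschitz multimapping $C:I\times\mathbb R\rightrightarrows[-100,100]$ such that:*

(a) *each value of $C$ is a nonempty finite union of compact intervals (possibly points), hence is uniformly subsmooth, and $C(0,\cdot)\equiv[-100,100]$;*

(b) *problem $(\mathcal Q_p)$ with $F\equiv\{0\}$ has no solution on $I$ whenever $u_0\in[0.6,0.8]$, $v_0\in[-1,-0.5]$ and $p\in C^{1,1}(I)$ satisfies $\max\{\|p\|_\infty,\|\dot p\|_\infty,\|\ddot p\|_\infty\}\le0.1$.*

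*Proof.* Away from the parabola $y=t^2$, rapidly pulsating sets will act like dry friction. They bring $u+p$ onto the parabola and prevent it from leaving. On the parabola the constraint is inactive, so it cannot supply the acceleration needed to stay there.

**Step 1. Construction of $C$.**

For integers $k\ge0$, put

$$\ell_k:=10^{-k},\qquad\eta_k:=10^{-6}\ell_k^2,\qquad\tau_k:=\eta_k/32,\qquad J_k:=[\ell_{k+1}^2+\eta_k,\ \ell_k^2-\eta_k].$$

For integers $j\ge0$ and $t\in[j\tau_k,(j+1)\tau_k]$, let

$$D_k(t):=\Big\{z\in\mathbb R:\ d\big(z,\eta_k(\mathbb Z+\tfrac j2)\big)\le32\,\big|t-(j+\tfrac12)\tau_k\big|\Big\}.$$

This set is the whole line at both ends of the time interval, and it is the lattice $\eta_k(\mathbb Z+j/2)$ at the midpoint. In particular, $D_k$ is well defined and $32$-Lipschitz.

For $\ell_{k+1}^2\le|Y|\le\ell_k^2$, set

$$S(t,Y):=Y-wt+D_k(t)+d(|Y|,J_k)\,[-1,1],\qquad\text{where }w:=-\ell_{k+1}\operatorname{sgn}Y.$$

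Set $S(t,Y):=\mathbb R$ if $Y=0$ or $|Y|\ge1$. These definitions are consistent, since each formula gives $\mathbb R$ at the ends of its range of $Y$. Moreover, $\operatorname{haus}(S(t,Y),\mathbb R)\to0$ as $Y\to0$. Hence

$$\operatorname{haus}\big(S(t,Y),S(t',Y')\big)\le33|t-t'|+2|Y-Y'|.\tag{5.1}$$

Let $C(t,y)$ be the image of $S(t,y-t^2)$ under the projection onto $[-100,100]$. Then $C$ is Lipschitz and (a) holds.

Suppose that $u$ is a solution on $I$ for data as in (b). Put

$$Y(t):=u(t)+p(t)-t^2,\qquad V:=\dot Y,\qquad\Sigma(t):=S(t,Y(t)).$$

We work on the largest interval $[0,T_1]\subset I$ on which $|V|\le2$. There $|\dot u|<100$, so $\dot u\in\Sigma$ and $-\ddot u\in N^C(\Sigma;\dot u)$ almost everywhere.

**Step 2. A bound on the acceleration.**

At a time when the inclusion holds and $\ddot u(t)>0$, the point $\dot u(t)$ is the left endpoint of a component of $\Sigma(t)$. If $\ddot u(t)<0$, it is a right endpoint. The components form a locally finite family, so

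$$|\ddot u(t)|=\lim_{s\downarrow0}s^{-1}d\big(\dot u(t-s),\Sigma(t)\big)\quad\lambda\text{-a.e.}\tag{5.2}$$

By (5.1), $\Sigma$ is $37$-Lipschitz. Thus $|\ddot u|\le37$ and $|\dot V|\le40$. In particular, if $V$ does not change sign on $[s,t]$, then

$$|V(t)^2-V(s)^2|\le80\,|Y(t)-Y(s)|.\tag{5.3}$$

**Step 3. The friction estimate.**

Suppose that $|Y|\in J_k$ throughout an interval $[s,t]$, so that $w$ is constant there. We claim that, for each choice of sign,

$$\pm(V(t)-w)\le\big[\pm(V(s)-w)-10(t-s)\big]^++4\eta_k.\tag{5.4}$$

The function $z(r):=\dot u(r)-Y(r)+wr$ satisfies $z(r)\in D_k(r)$ on $[s,t]$. Assume first that $V>w$ on $]s,t[$. Put $m_j:=(j+\frac12)\tau_k$, suppose that $[m_j,m_{j+1}]\subset[s,t]$, and let $\zeta:=z(m_j)\in\eta_k(\mathbb Z+j/2)$.

Since $|V-w|\le2.1<32$, the sets $\Sigma(r)$ increase on $[m_j,(j+1)\tau_k]$. By (5.2), $\dot u$ is constant on that interval. Hence

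$$z((j+1)\tau_k)=\zeta-\int_{m_j}^{(j+1)\tau_k}(V-w)\,dr\in\ ]\zeta-\eta_k,\zeta[.$$

For $r\in\,](j+1)\tau_k,m_{j+1}]$, neither $\zeta-\eta_k$ nor $\zeta$ belongs to $D_k(r)$. By continuity, $z$ stays between these two points. Therefore $z(m_{j+1})=\zeta-\eta_k/2=\zeta-16\tau_k$. From $V(r)=z(r)+Y(r)-wr+\dot p(r)-2r$ we deduce

$$V(m_{j+1})-V(m_j)\le(-16+2.1+0.1+2)\tau_k\le-10\tau_k.$$

The intervals $[m_j,m_{j+1}]$ contained in $[s,t]$ cover it except for a length of at most $2\tau_k$. Using $|\dot V|\le40$ on the remainder, we get

$$V(t)-V(s)\le-10(t-s)+100\tau_k\le-10(t-s)+4\eta_k.$$

In general, if $V(t)>w$, apply this inequality starting from the last time in $[s,t]$ at which $V=w$, or from $s$ if there is none. This proves (5.4) with the upper sign. The lower sign is treated symmetrically.

**Step 4. The pair $(Y,V)$ reaches $(0,0)$.**

We construct increasing times $s_k$ such that

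$$\tfrac12\ell_k^2\le Y(s_k)\le\ell_k^2-\eta_k,\qquad-1.5\,\ell_k\le V(s_k)\le-0.1\,\ell_k.\tag{5.5}$$

The assumptions in (b) allow us to take $s_0=0$. Suppose that $s_k$ is given. As long as $Y$ remains in $J_k$, we have $w=-0.1\ell_k$, and (5.4) gives

$$-1.6\,\ell_k\le V\le-0.09\,\ell_k.$$

So $Y$ decreases and reaches the lower end of $J_k$ at a time $s'$ with $0.3\ell_k\le s'-s_k\le11.2\ell_k$. The lower bound on $s'-s_k$ and (5.4) yield $|V(s')+\ell_{k+1}|\le4\eta_k$.

The gap between $J_k$ and $J_{k+1}$ has length at most $2\eta_k$. By (5.3), $V^2$ changes by at most $160\eta_k=0.016\,\ell_{k+1}^2$ while $Y$ descends through this gap. Hence $V$ remains in $[-1.1\ell_{k+1},-0.9\ell_{k+1}]$, and $Y$ reaches the upper end of $J_{k+1}$ at a time $s_{k+1}\le s_k+12\ell_k$. This proves (5.5) for $k+1$.

Throughout the construction, $|V|\le1.6$ and the time is at most $12\sum_k\ell_k<14$, so $T_1$ is never reached. The limit $t_*:=\lim_ks_k$ satisfies $t_*<T_1$ and $Y(t_*)=V(t_*)=0$.

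**Step 5. The pair $(Y,V)$ cannot leave $(0,0)$.**

Fix $k$, and write $\ell:=\ell_{k+1}$ and $a:=\min J_k=1.0001\,\ell^2$. Note that $4\eta_k\le0.001\ell$. Let $[t_*,t']$ be the largest subinterval of $[t_*,T_1]$ starting at $t_*$ on which $|Y|\le50\ell^2$. On this interval, $Y$ lies in $(-J_k)\cup[-a,a]\cup J_k$.

We first show that $|V|\le13\ell$ on $[t_*,t']$. If $V(t)>2\ell$, let $s$ be the last earlier time with $V(s)=2\ell$. On $[s,t]$ the function $Y$ increases, so it visits the three intervals above in order, each at most once. In $-J_k$ and in $J_k$ we have $V>w$, and (5.4) shows that $V$ gains at most $4\eta_k$ in each. In $[-a,a]$, (5.3) shows that $V^2$ gains at most $160a$. Therefore

$$V(t)\le\big((2.001\ell)^2+160a\big)^{1/2}+0.001\ell<13\ell.$$

Negative values of $V$ are handled symmetrically.

Now let $t\in[t_*,t']$ satisfy $Y(t)>a$, and let $s$ be the last earlier time with $Y(s)=a$. On $[s,t]$ we have $w=-\ell$, so (5.4) gives $V(r)\le[14\ell-10(r-s)]^+$. Integrating,

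$$Y(t)\le a+9.8\,\ell^2\le11\ell^2.$$

By symmetry, $|Y|\le11\ell^2$ on $[t_*,t']$, which forces $t'=T_1$. Since $k$ is arbitrary, $Y=0$ on $[t_*,T_1]$.

On this interval $\Sigma=\mathbb R$, so $\ddot u=0$ almost everywhere. But $Y=0$ also gives $\ddot u=2-\ddot p\ge1.9$ almost everywhere. This contradiction proves (b). □

For $p=0$, this example satisfies every assumption of [1, Theorem 5.3] except that the subsmoothness is not uniform over the family. Its sets are in general disconnected. The next example shows that solutions can also be lost for nearly flat domains.

**Proposition 5.2.** *For every $\theta>0$ there is a Lipschitz multimapping $C:\mathbb R^2\rightrightarrows\mathbb R^2$, whose values are epigraphs of real analytic $\theta$-Lipschitz functions, such that $(0,1)\in C(0)$ and the problem*

$$-\ddot u\in N^C(C(u);\dot u),\qquad\dot u\in C(u),\qquad u(0)=0,\quad\dot u(0)=(0,1)$$

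*has no solution on any interval $[0,\tau]$ with $\tau>0$.*

*Proof.* Choose a smooth function $\chi\ge0$, compactly supported in $]1/3,3[$, with $\sum_{k\in\mathbb Z}\chi(3^ks)=1$ for all $s>0$. Set

$$\phi(a,b):=-b+2\sum_{k\in\mathbb Z}\chi(3^k|a|)\,3^{-k}\sin(3^kb),\qquad C(u):=\Big\{v:\ v_2\ge1+u_2+\frac\theta3\phi(u_1,v_1)\Big\}.$$

For each $a$, at most two terms of the sum are nonzero. The function $\phi$ is Lipschitz, it is analytic in $b$, and $|\partial_b\phi|\le3$. So $C$ has the stated properties.

Suppose that $u$ is a solution on $[0,\tau]$. We may assume that $12\pi\tau<1$. With $a:=u_1$ and $b:=\dot u_1$, the inclusion gives

$$\ddot u_2\ge0,\qquad\dot b=-\frac\theta3\,\ddot u_2\,\partial_b\phi(a,b)\quad\lambda\text{-a.e.}\tag{5.6}$$

Consider an interval $]s,t[$ on which $0<|a|\le3^{-j}$. Only indices $k\ge j$ contribute to $\phi$ there. Hence $\partial_b\phi=1$ when $b$ is an even multiple of $\pi3^{-j}$, and $\partial_b\phi=-3$ when $b$ is an odd multiple. Since $\partial_b\phi$ is continuous where $a\ne0$, (5.6) prevents $b$ from crossing an even multiple upwards or an odd multiple downwards. Thus $|b(t)-b(s)|\le2\pi3^{-j}$. Taking $j$ as large as possible, we get

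$$|b(t)-b(s)|\le6\pi\max_{[s,t]}|a|.\tag{5.7}$$

Let $B:=\max_{[0,\tau]}|b|$, so that $|a|\le B\tau$. Suppose that $B>0$. Choose $t$ with $|b(t)|=B$, and let $s$ be the last zero of $b$ before $t$. Then $a$ is strictly monotone on $[s,t]$ and vanishes there at most once. At most two applications of (5.7) give $B\le12\pi\tau B<B$, which is absurd.

Hence $a=b=0$ on $[0,\tau]$. Since $\partial_b\phi(0,0)=-1$, (5.6) gives $\ddot u_2=0$, so $u_2(t)=t$. This violates the constraint $\dot u_2\ge1+u_2$ for $t>0$. □

These sets satisfy (2.2) at all distances with $2\theta$ in place of $\theta$. So the definition of equi-uniform subsmoothness cannot be relaxed to a single fixed constant, however small, without losing local existence.

**Remark 5.3.** In Theorem 3.2, the moving set cannot be allowed an arbitrary Lipschitz dependence on $x$, even with a small constant $L_0\in\,]0,1[$. Indeed, put $r_k(x):=L_0\,[2^{-k-2}-|x-2^{-k}|]^+$ and

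$$C(x):=[-1,1]\setminus\bigcup_{k\ge1}\ \big]2^{-k}-r_k(x),\,2^{-k}+r_k(x)\big[.$$

Then $C$ is $L_0$-Lipschitz, and each of its values is a union of at most two intervals. A solution of $-\dot x\in N^C(C(x);x)-1$ with $x\in C(x)$ and $x(0)=0$ must avoid all the points $2^{-k}$, so it is nonpositive. It then satisfies $\dot x=1$ near $t=0$, which is impossible. Since this inclusion does not involve $y$, no choice of $\xi$ restores existence.
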